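# Model-Parallel ADMM for Deep Neural Networks without Coercivity: Convergence and Tight Iteration Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel deep learning Alternating Direction Method of Multipliers (pdADMM) of Wang, Chai, Cheng and Zhao updates all layers of a neural network simultaneously. Its convergence theorem assumes a coercive objective, which fails for every network with a hidden layer. In this paper, we prove convergence guarantees without coercivity or bounded iterates, and for a larger range of penalties. With a layer-local choice of step sizes, pdADMM produces an $\epsilon$-critical iterate within $O(\epsilon^{-4})$ iterations at any depth. This is tight: on a ReLU network, every admissible sequence of step sizes needs $\Omega(\epsilon^{-4})$ iterations. Ordinary backtracking can need exponentially many. Finally, we give a variant with the same communication whose squared stationarity residuals are summable, so that it needs only $o(\epsilon^{-2})$ iterations.

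## I. Introduction

As neural networks grow deeper, it becomes attractive to place their layers on different devices. Backpropagation makes poor use of such a placement, because each layer waits for its neighbors. The Alternating Direction Method of Multipliers (ADMM) offers another route: it gives each layer its own copy of the variables it shares. The pdADMM algorithm of Wang et al. [1] uses this idea to update all layers at once.

The main theorem of [1] concerns a relaxed training objective with weight $\nu$, an ADMM penalty $\rho$, and $S$-Lipschitz activations. It assumes that the objective is coercive and that $\rho>\max(4\nu S^2,(\sqrt{17}+1)\nu/2)$. It concludes that limit points exist and are critical. A companion theorem shows that the smallest squared step among the first $k$ is $o(1/k)$.

However, this objective is never coercive (Section III-A), and the iterates can escape to infinity. Short steps then no longer imply small subgradients. Moreover, the experiments of [1] use the Rectified Linear Unit (ReLU) with $\rho=\nu$, while the theorem requires $\rho>4\nu$.

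To close these gaps, we bound the distance $g_k$ from zero to the subdifferential of the augmented Lagrangian at the $k$-th iterate. We assume only that the activations are Lipschitz and that the risk is convex and bounded below. Our contributions are as follows:

- We prove that $\liminf g_k=0$ and that every limit point is critical. For the usual activations and losses, a run that does not escape to infinity converges as a whole. Our penalty range strictly contains that of [1], and with suitable step sizes it includes ReLU with $\rho=\nu$.
- We give step sizes for which pdADMM reaches $g_k\le\epsilon$ within $O(\nu\Delta^3\epsilon^{-4})$ iterations as $\epsilon\to0$, where $\Delta$ is the initial excess objective. We prove a matching lower bound for all admissible step sizes.
- We show that backtracking can need $\exp(\Omega(\epsilon^{-1/4}))$ iterations.
- We show that updating the input and weights of each layer jointly gives output points with square-summable residuals. This yields the rate $o(1/k)$ for the best squared residual itself.

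Section II reviews related work, and Section III describes the algorithm. Section IV gives the convergence guarantees, Section V gives the lower bounds, and Section VI concludes. The longer proofs are in the Appendix.

## II. Related Work

**ADMM for deep learning.** Taylor et al. [2] trained networks by ADMM, and Wang et al. [3] analyzed a sequential version. The pdADMM algorithm [1] was extended to graph models in [4], under the same coercivity assumption and penalty bound. Zeng et al. proved whole-sequence convergence for block coordinate descent [5] and for a regularized ADMM [6]. Xu et al. [7] did so for a parallel ADMM with ridge regularization and analytic activations. These proofs use the Kurdyka–Łojasiewicz (KL) inequality near a limit point, and give no rate for runs that escape to infinity. Our Theorem 2(c) uses the same standard argument [8].

**Optimization without Lipschitz gradients.** Bolte et al. [9] handled polynomially growing curvature through Bregman distances. Zhang and Hong [10] bounded the complexity of gradient methods using the Lipschitz constant on a ball of radius $O(\Delta/\epsilon)$. For a quadratically growing Hessian, this gives $\epsilon^{-4}$. Zhang [11] showed that step lengths can greatly understate the subgradient, and gave worst-case instances for Bregman methods. Mu and Klabjan [12] analyzed gradient descent on networks without bounded iterates, with a rate that worsens with depth. We take the idea of norm-dependent step sizes from this line of work. Its results do not cover a primal-dual method with nonsmooth, nonconvex coupling terms.

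**Gauss–Newton methods.** Tran-Dinh [14] used Gauss–Newton steps inside ADMM for low-rank problems. Marumo et al. [13] showed that damping proportional to the residual makes the Gauss–Newton model an upper bound. Our joint step borrows this damping. Their complexity bound assumes a bounded Jacobian, which is unavailable here.

## III. The pdADMM Algorithm

Section III-A recalls the problem, Section III-B lists the updates of [1], and Section III-C introduces the step rules that we compare.

### A. Background

| Notation | Description |
|---|---|
| $L\ge2$, $N$ | Numbers of layers and samples |
| $p_1=x\in\mathbb R^{n_0\times N}$ | Fixed input matrix |
| $W_l\in\mathbb R^{n_l\times n_{l-1}}$, $b_l$ | Weights and intercept of layer $l$ |
| $p_l$, $z_l$, $q_l$ | Input, pre-activation and output of layer $l$ |
| $u_l$ | Dual variable |
| $f_l$ | Entrywise activation |
| $R$ | Risk function, with the labels suppressed |

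All norms are Frobenius norms. A symbol without a layer index collects all layers. We regard $b_l$ as an $n_l\times N$ matrix with equal columns, and write $\Pi$ for the orthogonal projection onto such matrices. Define
$$E_l=z_l-W_lp_l-b_l,\qquad r_l=p_{l+1}-f_l(z_l),\qquad d_l=p_{l+1}-q_l,\qquad h_l=u_{l-1}+\rho d_{l-1}.$$

**Problem 1** (Problem 2 of [1]).
$$\min\ F=R(z_L)+\frac\nu2\sum_{l\le L}\|E_l\|^2+\frac\nu2\sum_{l<L}\|q_l-f_l(z_l)\|^2\quad\text{s.t. } d=0.$$

With $X=(p,W,b,z,q,u)$, the augmented Lagrangian is $L_\rho(X)=F+\langle u,d\rangle+\frac\rho2\|d\|^2$.

If $p_L=q_{L-1}=0$, then $F$ does not depend on $W_L$. Hence $F$ is not coercive on the feasible set, for any data, activation or risk.

### B. Solutions to the Subproblems

One iteration performs the following steps in order, each in parallel over the layers:
$$p_l^{k+1}=p_l^k+\big(\nu(W_l^k)^TE_l^k-h_l^k\big)/\tau_l^{k+1}\quad(l\ge2),\tag1$$
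$$W_l^{k+1}=W_l^k+\nu(z_l^k-W_l^kp_l^{k+1}-b_l^k)(p_l^{k+1})^T/\theta_l^{k+1},\tag2$$
$$b_l^{k+1}=\Pi(z_l^k-W_l^{k+1}p_l^{k+1}),\tag3$$
$$z^{k+1}\in\arg\min_z\ L_\rho(p^{k+1},W^{k+1},b^{k+1},z,q^k,u^k)+\frac\nu2\sum_{l<L}\|z_l-z_l^k\|^2,\tag4$$
$$q_l^{k+1}=\frac{\rho p_{l+1}^{k+1}+u_l^k+\nu f_l(z_l^{k+1})}{\rho+\nu},\qquad u_l^{k+1}=u_l^k+\rho d_l^{k+1}.\tag5$$

As observed in [1], Equation (5) implies that for $k\ge1$
$$u_l^k=\nu(q_l^k-f_l(z_l^k)).\tag6$$
We assume (6) for $k=0$ too. An arbitrary start is covered by renumbering after one iteration.

Write $P_l,\Omega_l,B_l,Z_l$ for the increments of $p_l,W_l,b_l,z_l$ from iteration $k$ to $k+1$, with $P_1=0$ and $h_1=0$. Fix $\underline\tau\ge\rho$. Positive step parameters are *admissible* if $\tau_l^{k+1}\ge\underline\tau$ and
$$\nu\|W_l^kP_l\|^2+\rho\|P_l\|^2\le\tau_l^{k+1}\|P_l\|^2,\qquad \nu\|\Omega_lp_l^{k+1}\|^2\le\theta_l^{k+1}\|\Omega_l\|^2.\tag7$$
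These inequalities are the majorization conditions of [1]. The choice $\underline\tau=\rho$ adds no restriction, since (7) forces $\tau_l^{k+1}\ge\rho$ whenever $P_l\ne0$.

### C. Step Rules

**1. Backtracking.** Take the first admissible values in $\underline\tau,2\underline\tau,4\underline\tau,\dots$ and in $\underline\theta,2\underline\theta,4\underline\theta,\dots$, where $\underline\theta>0$.

**2. Balanced steps.** Set
$$\tau_l^{k+1}=\underline\tau+\nu(\|W_l^k\|^2+\|p_l^k\|^2),\qquad\theta_l^{k+1}=\nu(1+\|W_l^k\|^2+\|p_l^{k+1}\|^2).\tag8$$
These values are admissible, so this is an instance of the original algorithm. Each variable is damped by its own norm as well as by that of the other factor.

**3. Joint step.** This rule modifies the algorithm. Consider
$$\min_{P,\Omega}\ \frac\nu2\|G-WP-\Omega p\|^2+\langle h,P\rangle+\frac\tau2(\|P\|^2+\|\Omega\|^2).\tag9$$
With $\tilde G=G-WP-\Omega p$, the solution satisfies
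$$\tau P=\nu W^T\tilde G-h,\qquad\tau\Omega=\nu\tilde Gp^T.\tag{10}$$
Thus $\tau\tilde G+\nu WW^T\tilde G+\nu\tilde Gp^Tp=\tau G+Wh$, a linear system that is diagonal in the singular bases of $W$ and $p$.

The joint step replaces (1) and (2) by the increments that solve (9) for $(p,W,G,h)=(p_l^k,W_l^k,E_l^k,h_l^k)$ and
$$\tau=\underline\tau+\nu+2\Lambda,\qquad\Lambda=(\nu^2\|E_l^k\|^2+\|h_l^k\|^2)^{1/2}.$$
For $l=1$ we fix $P=0$. The communication between layers is unchanged.

When an output is wanted, each layer refines a copy $(p,W)$ of $(p_l^{k+1},W_l^{k+1})$. Starting with $j=1$ and $G_1=-\Omega_lP_l$, it repeats the following while $(\|W\|^2+\|p\|^2)\|G_j\|^2>\|G_1\|^2$:

- Solve (9) with $G=G_j$, $h=0$ and the same $\tau$.
- Add the solution $(P,\Omega)$ to $(p,W)$, set $G_{j+1}=-\Omega P$, and increase $j$.

The output is $\hat X^k=(\hat p,\hat W,b^k,z^k,q^k,u^k)$, where $(\hat p,\hat W)$ are the refined copies.

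## IV. Convergence Analysis

We first define the stationarity measure and a constant attached to the activation.

**Definition 1 (Stationarity Residual).** Let $\hat\partial$ and $\partial$ denote the Fréchet and limiting subdifferentials [15], so that $\hat\partial\subset\partial$. Put $g(X)=\operatorname{dist}(0,\partial L_\rho(X))$ and $g_k=g(X^k)$. A point is *$\epsilon$-critical* if $g(X)\le\epsilon$.

Since $\nabla_uL_\rho=d$, the residual also bounds the constraint violation.

**Definition 2 (Descent Constant).** A number $\kappa>0$ is a descent constant of $f:\mathbb R\to\mathbb R$ if, for all $c,q,s\in\mathbb R$ and every global minimizer $s^+$ of $\psi(t)=(t-c)^2+\frac12(q-f(t))^2$,
$$\psi(s)-\psi(s^+)+\tfrac12(s-s^+)^2\ge\kappa\,(f(s)-f(s^+))^2.\tag{11}$$

Every $S$-Lipschitz function has the descent constant $1/(2S^2)$. The first lemma gives a larger one for ReLU.

**Lemma 1 (ReLU Constant).** ReLU has the descent constant $\kappa=(5+2\sqrt6)/6$, for which $1/\kappa<0.607$.

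**Assumption 1.** The risk $R$ is real-valued, convex and bounded below. Each $f_l$ is $S$-Lipschitz with descent constant $\kappa$, and
$$\frac\rho\nu>\frac1\kappa+\frac{2\nu}{\underline\tau+\rho+\nu}.\tag{12}$$

The penalty condition of [1] implies (12) with $\underline\tau=\rho$ and $\kappa=1/(2S^2)$, because each term on the right is then below $\rho/(2\nu)$. For ReLU, (12) holds in each of these cases:

- $\rho\ge1.2\nu$ and $\underline\tau=\rho$;
- $\rho=\nu$ and $\underline\tau=4\nu$;
- $\rho\ge0.607\nu$ and $\underline\tau$ is large enough.

Throughout, $C$ denotes positive constants that depend only on $S,\kappa,\rho/\nu$ and $\underline\tau/\nu$. They do not depend on the depth, widths, data or risk. Constants called $K$ may depend on the run. Define
$$D_k=\sum_{l\ge2}\tau_l^{k+1}\|P_l\|^2+\sum_l\theta_l^{k+1}\|\Omega_l\|^2+\nu\big(\|B\|^2+\|Z\|^2+\|d^k\|^2+\|d^{k+1}\|^2\big),$$
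$$s_k=\max_l\,(1+\|W_l^k\|^2+\|p_l^k\|^2).$$

The second lemma supplies a potential that is bounded below without coercivity.

**Lemma 2 (Decreasing Potential).** Under Assumption 1, there is $\gamma>0$, depending only on $\kappa,\rho/\nu,\underline\tau/\nu$, such that the values $V^k=V(X^k)$ of
$$V=R(z_L)+\tfrac\nu2\|E\|^2+\tfrac\nu2\|r\|^2+\gamma\nu\|d\|^2$$
satisfy, for all admissible steps,
$$V^k-V^{k+1}\ge\max\big(D_k/C,\ \tfrac\nu2\|Z_L\|^2\big).$$
Moreover, $V\le V^k$ at the point obtained from $X^{k+1}$ by restoring $W_L^k,b_L^k,z_L^k$.

Put $\Delta=V^0-\inf R$. If the algorithm is initialized by a forward pass, $\Delta$ is the initial excess risk. Lemma 2 gives
$$\sum_kD_k\le C\Delta,\qquad\tfrac\nu2\|E^k\|^2+\tfrac\nu2\|r^k\|^2+\gamma\nu\|d^k\|^2\le\Delta.\tag{13}$$

**Theorem 1 (Convergent Objective).** Under Assumption 1 and with admissible steps, $d^k\to0$, the values $L_\rho(X^k)$ converge, and $c_k:=\min_{i\le k}D_i=o(1/k)$.

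*Proof.* By (13), $d^k\to0$ and $\frac k2c_k\le\sum_{i\ge k/2}D_i\to0$. By (6), $L_\rho(X^k)-V^k=(\frac{\rho-\nu}2-\gamma\nu)\|d^k\|^2$. The sequence $V^k$ is monotone and bounded. ∎

Since $q_l^{k+1}-q_l^k=P_{l+1}-d_l^{k+1}+d_l^k$, the quantity called $c_k$ in [1] is at most a constant times ours. Theorem 1 therefore contains the rate of [1].

To pass from steps to subgradients, we use a condition that both backtracking and balanced steps satisfy.

**Assumption 2.** The steps are admissible. For some $\underline\theta,\Gamma>0$, we have $\theta_l^{k+1}\ge\underline\theta$ and $\tau_l^{k+1},\theta_l^{k+1}\le\Gamma(s_k+s_{k+1})$ for all $k,l$.

**Lemma 3 (Subgradient Bound).** Under Assumptions 1 and 2, $g_{k+1}^2\le CM_kD_k$, where
$$M_k=\max_l\tau_l^{k+1}+\max_l\theta_l^{k+1}+\nu s_{k+1}+\nu\Delta/\underline\theta+1/\nu.$$

The factor $M_k$ may be unbounded. The next theorem shows that it grows too slowly to prevent stationarity.

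**Theorem 2 (Convergence without Coercivity).** Under Assumptions 1 and 2, the following hold from any starting point.

(a) $\sum_{k\ge1}g_k/k<\infty$, and hence $\min_{i\le k}g_i=o(1/\log k)$. On a bounded run, $\sum_kg_k^2<\infty$.

(b) Every limit point $X^*$ satisfies $0\in\hat\partial L_\rho(X^*)$.

(c) Suppose that $R$ and the $f_l$ are definable in one o-minimal structure. Then either $\|X^k\|\to\infty$, or $X^k$ converges and both $c_k$ and $\min_{i\le k}g_i^2$ are $o(1/k^2)$.

Part (c) covers ReLU, leaky ReLU, sigmoid and tanh with the squared or cross-entropy loss.

*Proof.* Put $a_k=\sqrt{D_k}$, which is square-summable. Assumption 2, Equation (5) and Lemma 3 give
$$\|X^{k+1}-X^k\|\le Ka_k,\qquad g_{k+1}\le K\sqrt{s_k+s_{k+1}}\,a_k\le K\Big(1+\sum_{i\le k}a_i\Big)a_k.\tag{14}$$

(a) Hardy's inequality states that $\sum_k\big(\frac1{k+1}\sum_{i\le k}a_i\big)^2\le4\sum_ka_k^2$. With (14) and Cauchy–Schwarz, it gives $\sum_kg_{k+1}/(k+1)<\infty$. Summing $g_i/i$ over $\sqrt k\le i\le k$ gives the rate. On a bounded run, $g_{k+1}\le Ka_k$.

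(b) Let $X^{k_j}\to X^*$. By (14), $X^{k_j+1}\to X^*$ and $g_{k_j+1}\to0$. Hence the partial gradients in all variables other than $z$ vanish at $X^*$. Passing to the limit in (4) shows that $z^*$ minimizes $L_\rho+\frac\nu2\sum_{l<L}\|z_l-z_l^*\|^2$ over $z$. Thus $0\in\hat\partial_zL_\rho(X^*)$, and Fact 1 in the Appendix completes the proof.

(c) See the Appendix. ∎

Balanced steps turn the logarithmic rate into a polynomial one.

**Theorem 3 (Convergence Rate).** Under Assumption 1, pdADMM with the steps (8) satisfies, for every $k\ge1$,
$$\frac1k\sum_{i=1}^kg_i^2\le C\Delta\left(\frac{\nu s_0+\Delta+1/\nu}{k}+\sqrt{\frac{\nu\Delta}k}\right).$$
On each run the left side is $o(k^{-1/2})$. An $\epsilon$-critical iterate occurs within
$$1+C\left(\frac{(\nu s_0+\Delta+1/\nu)\Delta}{\epsilon^2}+\frac{\nu\Delta^3}{\epsilon^4}\right)$$
iterations.

*Proof.* By (8), both $\nu\|p_l^k\|^2\|P_l\|^2$ and $\nu\|W_l^k\|^2\|\Omega_l\|^2$ are at most $D_k$. Expanding $\|p_l^k+P_l\|^2$ and $\|W_l^k+\Omega_l\|^2$ gives
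$$\nu s_{k+1}\le\nu s_k+4\sqrt{\nu D_k}+CD_k.$$
Take $\underline\theta=\nu$ in Lemma 3. For $i<k$, Equations (8) and (13) now give
$$M_i\le C\Big(\nu s_0+\Delta+1/\nu+\sqrt\nu\sum_{j<k}\sqrt{D_j}\Big).$$
The last sum is at most $\sqrt{Ck\Delta}$. It is also $o(\sqrt k)$, by Cauchy–Schwarz applied to its tail. Summing $g_{i+1}^2\le CM_iD_i$ and using (13) proves the claims. ∎

Section V shows that no admissible steps do better in the worst case. The joint step does.

**Theorem 4 (Rate of the Joint Step).** Under Assumption 1, the algorithm with the joint step satisfies
$$\sum_{k\ge1}g(\hat X^k)^2\le C\Delta\big(\nu+\sqrt{\nu\Delta}+1/\nu\big).$$
In particular, $g(\hat X^k)\to0$ and $\min_{1\le i\le k}g(\hat X^i)^2=o(1/k)$. Computing $\hat X^k$ takes $O(\log\log k)$ refinements per layer.

The network, the data and the initial weights enter the bound on the sum only through $\Delta$. The proof is in the Appendix.

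## V. Lower Bounds

Both examples use one hidden ReLU neuron, one output and two samples. Put $v=(1,-1)/\sqrt2$. The risk is a pairwise ranking loss $R(z_2)=\varphi(\langle z_2,v\rangle)$, with $\varphi$ convex, continuously differentiable and bounded below.

### A. Arbitrary Step Sizes

**Theorem 5 (Tightness).** Let $\nu,\rho,\underline\tau$ satisfy (12) for ReLU. Let $\Delta_0>0$ and $0<\epsilon\le\min(\nu/4,\Delta_0/16)$. There are an instance and a starting point with $\Delta\le\Delta_0$ and $s_0\le7+8\Delta_0/\nu$ such that, for every admissible sequence of steps,
$$g_k>\epsilon\qquad\text{for all }\ 0\le k\le2^{-15}\,\nu\Delta_0^3/\epsilon^4.$$

The steps may depend on the whole instance and on $\epsilon$. Thus the leading term in Theorem 3 is optimal in each of $\nu$, $\Delta$ and $\epsilon$.

*Proof.* **The instance.** Let $x=I_2$, $\beta=2\epsilon$ and $T=(\Delta_0/(4\beta))^2\ge4$. Define
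$$\eta(m)=\begin{cases}\beta,&m\le1,\\ \beta m^{-1/2},&1\le m\le T,\\ \beta Tm^{-3/2},&m\ge T,\end{cases}\qquad\Phi(m)=-2\beta-\int_1^m\eta.$$
Then $\Phi$ is strictly decreasing, and $\Phi(m)\ge-2\beta\sqrt m$ for $m\ge1$, with equality on $[1,T]$.

The function $\eta$ has Lipschitz constant at most $3\beta/2<\nu$, so $m\mapsto m+\eta(m)/\nu$ is an increasing bijection of $\mathbb R$. Define
$$\varphi(m+\eta(m)/\nu)=\Phi(m)-\eta(m)^2/(2\nu).$$
Differentiation gives $\varphi'(m+\eta(m)/\nu)=-\eta(m)$. Hence $\varphi$ is convex and continuously differentiable, $\inf\varphi=\inf\Phi$, and
$$\Phi(m)=\min_t\ \varphi(t)+\tfrac\nu2(t-m)^2,\quad\text{attained at }t=m+\eta(m)/\nu.\tag{15}$$

With $\pi_0=1+\sqrt{2\Delta_0/\nu}$, start from
$$W_1=z_1=q_1=p_2=(\sqrt2\pi_0,0),\quad b_1=b_2=u_1=0,\quad W_2=1/\pi_0,\quad z_2=W_2p_2+\beta v/\nu.$$
Then $V^0=\Phi(1)$ and $\Delta\le4\beta\sqrt T=\Delta_0$. Also $s_0\le3+2\pi_0^2\le7+8\Delta_0/\nu$.

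Write $w_k=W_2^k$, $\pi_k=\langle p_2^k,v\rangle$ and $m_k=w_k\pi_k$. Since $\langle b_2^k,v\rangle=0$, Equations (4) and (15) give
$$\nu E_2^k=\eta(m_k)v,\qquad V^k=\Phi(m_k)+Q_k.$$
Here $Q_k=\frac\nu2\|E_1^k\|^2+\frac\nu2\|r_1^k\|^2+\gamma\nu\|d_1^k\|^2\ge0$ and $Q_0=0$. From now on, $k$ lies in the stated range.

**The output moves slowly.** Since $\Phi(m_k)\le V^0$, we have $m_k\ge1$. Lemma 2 and Cauchy–Schwarz give
$$m_k\le\langle z_2^k,v\rangle\le2+\sqrt{2k\Delta_0/\nu}\le2+T/2\le T.$$

**The neuron stays active.** The last statement of Lemma 2 and (15) give
$$\Phi(w_k\pi_{k+1})+Q_{k+1}\le V^k.$$
Hence $w_k\pi_{k+1}\ge1$, and by induction $w_k$ and $\pi_k$ are positive. Put $Y_k=-V^k$, which is positive and nondecreasing. Then
$$Y_k+Q_{k+1}\le2\beta\sqrt{w_k\pi_{k+1}}=(Y_k+Q_k)\sqrt{\pi_{k+1}/\pi_k}.$$
Dividing by $Y_k$ and using $Y_{k+1}\ge Y_k$ shows that $(1+Q_k/Y_k)/\sqrt{\pi_k}$ is nonincreasing. Therefore $\pi_k\ge\pi_0$.

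By (13), $\langle f_1(z_1^k),v\rangle\ge\pi_k-\|r_1^k\|\ge1$. So the first entry of $z_1^k$ is positive, and $L_\rho$ is smooth in that entry near $X^k$.

**The residual stays large.** Take any element of $\partial L_\rho(X^k)$. By Fact 1 and (6), the first entries of its components in $W_1,z_1,q_1,p_2$ are the first entries of
$$-\nu E_1^k,\qquad\nu E_1^k-u_1^k,\qquad-\rho d_1^k,\qquad-w_k\eta(m_k)v+u_1^k+\rho d_1^k.$$
They sum to $-w_k\eta(m_k)/\sqrt2$, so $w_k\eta(m_k)\le2\sqrt2\,g_k$. The component in $W_2$ gives $\pi_k\eta(m_k)\le g_k$. Multiplying,
$$2\sqrt2\,g_k^2\ge m_k\eta(m_k)^2=4\epsilon^2.\qquad∎$$

### B. Backtracking

**Theorem 6 (Slow Backtracking).** Fix $\nu,\rho,\underline\theta>0$ and $\underline\tau\ge\rho$. There are an instance, a starting point and $c>0$ such that pdADMM with backtracking satisfies $\|X^k\|\to\infty$ and
$$g_k\ge c/\log^4(k+2)\qquad\text{for all }k\ge0.$$

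The proof is in the Appendix. Thus limit points need not exist, and Theorem 2(a) cannot be improved to any polynomial rate. Under (12), the same run has $c_k=o(1/k)$, so a rate for the steps says little about stationarity.

## VI. Conclusion

We have shown that pdADMM approaches stationarity without coercivity, in a penalty range that includes ReLU with $\rho=\nu$. Its worst-case complexity with the best step sizes is $\Theta(\nu\Delta^3\epsilon^{-4})$. Backtracking can be exponentially slower, while a joint step with refined outputs achieves $O(\epsilon^{-2})$.

As in [1], the guarantees concern the relaxed Problem 1. The lower bounds concern the iterates of (1)–(5) and general convex risks. They do not exclude faster rates for particular losses or after post-processing. We do not claim that (12) or the powers of the logarithm are sharp.

## References

[1] J. Wang, Z. Chai, Y. Cheng and L. Zhao, "Toward model parallelism for deep neural network based on gradient-free ADMM framework," *ICDM*, 2020. arXiv:2009.02868.

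[2] G. Taylor, R. Burmeister, Z. Xu, B. Singh, A. Patel and T. Goldstein, "Training neural networks without gradients: A scalable ADMM approach," *ICML*, 2016.

[3] J. Wang, F. Yu, X. Chen and L. Zhao, "ADMM for efficient deep learning with global convergence," *KDD*, 2019.

[4] J. Wang, H. Li, Z. Chai, Y. Wang, Y. Cheng and L. Zhao, "Towards quantized model parallelism for graph-augmented MLPs based on gradient-free ADMM framework," arXiv:2105.09837.

[5] J. Zeng, T. T.-K. Lau, S. Lin and Y. Yao, "Global convergence of block coordinate descent in deep learning," *ICML*, 2019.

[6] J. Zeng, S.-B. Lin, Y. Yao and D.-X. Zhou, "On ADMM in deep learning: Convergence and saturation-avoidance," *JMLR*, vol. 22, 2021.

[7] J. Xu, Y. Li and W. Xing, "ADMM algorithms for residual network training: Convergence analysis and parallel implementation," arXiv:2310.15334.

[8] H. Attouch, J. Bolte, P. Redont and A. Soubeyran, "Proximal alternating minimization and projection methods for nonconvex problems," *Math. Oper. Res.*, vol. 35, 2010.

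[9] J. Bolte, S. Sabach, M. Teboulle and Y. Vaisbourd, "First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems," *SIAM J. Optim.*, vol. 28, 2018.

[10] J. Zhang and M. Hong, "First-order algorithms without Lipschitz gradient: A sequential local optimization approach," arXiv:2010.03194.

[11] J. Zhang, "Stochastic Bregman proximal gradient method revisited: Kernel conditioning and painless variance reduction," arXiv:2401.03155.

[12] S. Mu and D. Klabjan, "Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness," arXiv:2608.11479.

[13] N. Marumo, T. Okuno and A. Takeda, "Majorization-minimization-based Levenberg–Marquardt method for constrained nonlinear least squares," arXiv:2004.08259.

[14] Q. Tran-Dinh, "Extended Gauss–Newton and ADMM-Gauss–Newton algorithms for low-rank matrix optimization," arXiv:1606.03358.

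[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[16] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, vol. 18, 2007.

## Appendix

Auxiliary symbols are local to each proof.

### Preliminary Results

**Fact 1.** Let $\Psi(z,y)$ be locally Lipschitz, with $\nabla_y\Psi$ jointly continuous. Then $\hat\partial\Psi=\hat\partial_z\Psi\times\{\nabla_y\Psi\}$ and $\partial\Psi\supset\partial_z\Psi\times\{\nabla_y\Psi\}$. Every element of $\partial\Psi$ has $y$-component $\nabla_y\Psi$.

Indeed, $\Psi(z',y')=\Psi(z',y)+\langle\nabla_y\Psi(z,y),y'-y\rangle+o(\|y'-y\|)$ as $(z',y')\to(z,y)$. This gives the first claim, and the others follow by taking limits.

**Fact 2.** If $\Psi_1,\Psi_2$ are locally Lipschitz and their difference is $\lambda$-Lipschitz, then $\operatorname{dist}(0,\partial\Psi_1)\le\operatorname{dist}(0,\partial\Psi_2)+\lambda$ at every point.

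This follows from the sum rule $\partial\Psi_2\subset\partial\Psi_1+\partial(\Psi_2-\Psi_1)$ [15, Exercise 10.10].

### Proof of Lemma 1

If $s,s^+\le0$, the right side of (11) is zero. If $s,s^+\ge0$, the left side is at least $2(s-s^+)^2$, because $\psi$ is $3$-strongly convex on $[0,\infty)$.

Otherwise $\{s,s^+\}=\{a,-b\}$ with $a,b>0$. After subtracting $\psi(0)$ from $\psi$, we have
$$\psi(-b)=b^2+2cb,\qquad\psi(a)=\tfrac32a^2-(2c+q)a.$$

- If $s^+=a$, then $2c+q=3a$ and $\psi(a)=-\frac32a^2$. Also $2c\ge-\sqrt6a$, since otherwise $\psi(c)=-c^2<\psi(a)$.
- If $s^+=-b$, then $c=-b$ and $\psi(-b)=-b^2$. Also $2c+q\le\sqrt6b$, since otherwise $\psi((2c+q)/3)=-(2c+q)^2/6<\psi(-b)$.

In both cases $\psi(s)-\psi(s^+)\ge\frac32a^2-\sqrt6ab+b^2$. Adding $\frac12(a+b)^2$ and minimizing over $b$ gives $(2-(\sqrt6-1)^2/6)a^2=\kappa a^2$. ∎

### Proof of Lemma 2

Let $\sigma=\rho/\nu$ and $\alpha_0=(\underline\tau+\rho+\nu)/(2\nu)>\sigma$. By (12), we can choose $\alpha\in(\sigma,\alpha_0)$ with $\mu:=\sigma-1/\alpha>1/\kappa$. Since $\alpha>\sigma>1/\alpha$, we have $\alpha>1$. Put $\chi=1-1/\alpha$ and $\gamma=(1+\sigma)\chi/2$.

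Expanding the squares and using (1), (2) and (7) gives
$$\tfrac\nu2\|z_l^k-W_l^{k+1}p_l^{k+1}-b_l^k\|^2-\tfrac\nu2\|E_l^k\|^2\le-\langle h_l^k,P_l\rangle-\tfrac{\tau_l^{k+1}+\rho}2\|P_l\|^2-\tfrac{\theta_l^{k+1}}2\|\Omega_l\|^2.\tag{16}$$
Step (3) lowers $\frac\nu2\|E_l\|^2$ by $\frac\nu2\|B_l\|^2$. By strong convexity, step (4) lowers $R+\frac\nu2\|E_L\|^2$ by at least $\frac\nu2\|Z_L\|^2$.

Fix $l<L$, and write
$$P=P_{l+1},\quad A=f_l(z_l^{k+1})-f_l(z_l^k),\quad Y=P-A,\quad e=u_l^k/\nu,\quad d=d_l^k,\quad d^+=d_l^{k+1},\quad\tau=\tau_{l+1}^{k+1}.$$
By (5) and (6),
$$h_{l+1}^k=\nu(e+\sigma d),\qquad r_l^k=e+d,\qquad w:=Y-\sigma d=(1+\sigma)(d^+-d).$$

In each entry of $z_l$, the objective of (4) is $\nu\psi$ plus a constant, with $\psi$ as in Definition 2. Hence step (4) changes $\frac12\|E_l\|^2$ by $\langle e,A\rangle-\frac12\|A\|^2-J$, where $J$ is the left side of (11) summed over the entries. In particular,
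$$J\ge\max\big(\tfrac12\|Z_l\|^2,\ \kappa\|A\|^2\big).$$
Over the whole iteration, $\frac12\|r_l\|^2$ changes by $\langle e+d,Y\rangle+\frac12\|Y\|^2$.

Add these contributions. The terms in $e$ cancel, and $\frac12\|Y\|^2-\frac12\|A\|^2=\langle P,Y\rangle-\frac12\|P\|^2$. We obtain
$$V^{k+1}-V^k\le-\sum_l\tfrac{\theta_l^{k+1}}2\|\Omega_l\|^2-\tfrac\nu2\|B\|^2-\tfrac\nu2\|Z_L\|^2+\nu\sum_{l<L}T_l,\tag{17}$$
where
$$T_l=I-\tfrac{\tau+\rho+\nu}{2\nu}\|P\|^2-J,\qquad I=\langle d,Y\rangle+\langle P,w\rangle+\gamma(\|d^+\|^2-\|d\|^2).$$

Substitute $d=(Y-w)/\sigma$ and $d^+=d+w/(1+\sigma)$, and apply Young's inequality:
$$\begin{aligned}I&=\frac{\|Y\|^2}\sigma+\Big\langle P-\frac Y{\sigma\alpha},w\Big\rangle-\Big(\frac\chi\sigma-\frac\chi{2(1+\sigma)}\Big)\|w\|^2\\&\le\frac{\|Y\|^2}\sigma+\frac{\sigma\alpha}\mu\Big\|P-\frac Y{\sigma\alpha}\Big\|^2-\Big(\frac\chi{2\sigma}-\frac\mu{4\sigma\alpha}\Big)\|w\|^2\\&=\alpha\|P\|^2+\frac{\|A\|^2}\mu-\frac{2\alpha-2-\mu}{4\sigma\alpha}\|w\|^2.\end{aligned}$$
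Here $2\alpha-2-\mu=(\alpha-\sigma)+(\alpha+1/\alpha-2)>0$. Since $\alpha<\alpha_0$, $\tau\ge\underline\tau$ and $\kappa\mu>1$, it follows that
$$-T_l\ge\big((\tau/\nu)\|P\|^2+J+\|w\|^2\big)/C.$$
Both $d$ and $d^+$ are fixed linear combinations of $P$, $A$ and $w$. Thus (17) proves the descent inequality.

The new values of $W_L,b_L,z_L$ enter no other update of the same iteration. Omitting these three updates leaves (16) and (17) valid with $\Omega_L=B_L=Z_L=0$, which proves the last statement. ∎

### Proof of Lemma 3

Drop the layer index, and mark iteration $k+1$ by $+$. We have $E^+-E=Z-WP-\Omega p^+-B$. By (7), $\nu$ times the squared norm of each of these four terms, summed over the layers, is at most $D_k$.

Equations (1)–(6) give the following gradients at $X^{k+1}$. In the first, $d$ refers to the preceding layer.
$$\begin{aligned}\nabla_pL_\rho&=-\tau P-\nu(W^+)^T(E^+-E)-\nu\Omega^TE+\rho(2d^+-d),\\ \nabla_WL_\rho&=-\theta\Omega-\nu(Z-\Omega p^+-B)(p^+)^T,\\ \nabla_bL_\rho&=-\nu\Pi Z,\qquad\nabla_qL_\rho=-\rho d^+,\qquad\nabla_uL_\rho=d^+.\end{aligned}$$
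By (13), $\nu^2\|\Omega^TE\|^2\le(2\nu\Delta/\underline\theta)\,\theta\|\Omega\|^2$. Hence the first two lines have total squared norm at most $CM_kD_k$.

By (4), the function $L_\rho(p^+,W^+,b^+,\cdot,q,u)$ has a subgradient of norm at most $\nu\|Z\|$ at $z^+$. Replacing $(q,u)$ by $(q^+,u^+)$ adds a $\nu S\|q^+-q\|$-Lipschitz function of $z$, and $\nu\|q^+-q\|^2\le CD_k$. By Fact 2, at $X^{k+1}$,
$$\|\nabla_{b,q,u}L_\rho\|^2+\operatorname{dist}(0,\partial_zL_\rho)^2\le C(\nu+1/\nu)D_k.\tag{18}$$
Fact 1 combines these bounds. ∎

### Proof of Theorem 2(c)

Suppose that $\|X^k\|\not\to\infty$, and let $X^*$ be a limit point. Then $V^k\downarrow V^*=V(X^*)$. If some $V^k$ equals $V^*$, the sequence is eventually constant and we are done. So assume $V^k>V^*$ for all $k$.

The function $V$ is continuous and definable, so it satisfies the KL inequality [8], [16]. That is, there are a ball $U$ centered at $X^*$, a number $\eta>0$, and a continuous, concave, increasing function $\omega$ on $[0,\eta)$, of class $C^1$ on $(0,\eta)$ and with $\omega(0)=0$, such that
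$$\omega'(V-V^*)\operatorname{dist}(0,\partial V)\ge1\quad\text{on }U\cap\{0<V-V^*<\eta\}.$$

At $X^k$, Equation (6) shows that the partial gradients of $V$ and $L_\rho$ in the variables other than $z$ differ by $O(\|d^k\|)$. As a function of $z$, the difference $V-L_\rho$ is $\nu S\|d^k\|$-Lipschitz. The proof of Lemma 3 and Facts 1 and 2 therefore give $\operatorname{dist}(0,\partial V(X^k))\le Ka_{k-1}$ whenever $X^k\in U$.

Put $\omega_k=\omega(V^k-V^*)$. For large $k$ with $X^k\in U$, concavity and Lemma 2 give $a_k^2\le Ka_{k-1}(\omega_k-\omega_{k+1})$. Hence
$$2a_k\le a_{k-1}+K(\omega_k-\omega_{k+1}).$$
If $X^i,\dots,X^j\in U$, summation gives $\sum_{k=i}^ja_k\le a_{i-1}+K\omega_i$.

Choose $i$ so that $\|X^i-X^*\|$, $a_{i-1}$ and $\omega_i$ are sufficiently small. By (14) and induction, the sequence never leaves $U$ afterwards, and $\sum_ka_k<\infty$. Thus $X^k$ converges, $\min_{i\le k}a_i=o(1/k)$, and $g_{k+1}\le Ka_k$. ∎

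### Proof of Theorem 4

Fix a layer and an iteration. Index the solutions $(P_j,\Omega_j)$ of (9) so that $j=0$ is the joint step and $j\ge1$ are the refinements. Put $G_0=E=E_l^k$ and $n_j=\|P_j\|^2+\|\Omega_j\|^2$, so that $\|G_{j+1}\|\le n_j/2$. For $l=1$, all $p$-components below are absent.

**Descent.** By (10),
$$\tfrac\nu2\|\tilde G_0\|^2+\tfrac\nu2\|E-\tilde G_0\|^2+\tau n_0+\langle h,P_0\rangle=\tfrac\nu2\|E\|^2.\tag{19}$$
Young's inequality and $\tau\ge\nu$ give $\nu^2\|\tilde G_0\|^2+\nu\tau n_0\le\Lambda^2$. The true residual after the step is $\tilde G_0+G_1$. Since $\tau\ge2\Lambda$,
$$\tfrac\nu2\|\tilde G_0+G_1\|^2-\tfrac\nu2\|\tilde G_0\|^2\le\Lambda n_0/2+\nu n_0^2/8\le\Lambda n_0.$$
We also have $\tau-\Lambda\ge(\tau+\rho)/2$. So (19) implies (16) with $\theta=\tau$ and with the extra term $-\frac\nu2\|E-\tilde G_0\|^2$ on the right.

The descent argument of Lemma 2 uses (1) and (2) only through (16). It therefore holds here, with this extra decrease, and so does (13). Inequality (18) holds as well, since it uses only (3)–(6). By (6) and (13), $\Lambda^2\le C\nu\Delta$, so $\tau\le C(\nu+\sqrt{\nu\Delta})$.

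**Size of the refinements.** From $\nu n_0\le\Lambda^2/\tau\le\tau/4$, we get $\nu\|G_1\|\le\tau/8$ and $\nu\|G_1\|^2\le\tau n_0/16$. For $j\ge1$, comparison with the zero step in (9) gives
$$\nu\|\tilde G_j\|^2+\tau n_j\le\nu\|G_j\|^2.$$
Thus $\|G_{j+1}\|\le\frac\nu{2\tau}\|G_j\|^2$, and
$$\|G_j\|\le16^{\,1-2^{j-1}}\|G_1\|,\qquad\sum_{j\ge1}\|G_j\|\le2\|G_1\|,\qquad\sum_{j\ge1}\sqrt{n_j}\le\tfrac12\sqrt{n_0}.\tag{20}$$
By (13) and (20), $\|W\|^2+\|p\|^2=O(k)$ throughout the loop. Hence the loop stops after $O(\log\log k)$ refinements.

**Residual at the output.** Let $(p_{(j)},W_{(j)})$ be the pair after $j$ solves. By induction, its residual is $\bar E_j+G_j$, where $\bar E_j=\sum_{i<j}\tilde G_i$. Moreover $\nu\|\bar E_j\|\le\Lambda+2\nu\|G_1\|\le\tau$. Put $\xi_0=0$ and, for $j\ge1$,
$$\xi_j=\big(u_{l-1}^k+\rho(p_{(j)}-q_{l-1}^k)-\nu W_{(j)}^T\bar E_j,\ -\nu\bar E_jp_{(j)}^T\big).$$
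Equation (10) gives, for every $j\ge0$,
$$\xi_{j+1}-\xi_j=\big((\rho-\tau)P_j-\nu\Omega_j^T\bar E_{j+1},\ -\tau\Omega_j-\nu\bar E_{j+1}P_j^T\big).$$
This has norm at most $2\tau\sqrt{n_j}$, so $\|\xi_j\|\le3\tau\sqrt{n_0}$.

At termination, the gradient of $L_\rho$ in $(p_l,W_l)$ is $\xi_j-\nu(W_{(j)}^TG_j,\,G_jp_{(j)}^T)$. By the stopping rule, its norm is at most
$$3\tau\sqrt{n_0}+\nu\|G_1\|\le4\tau\sqrt{n_0}.$$

For the other variables, use (18) at $X^k$. Passing to $\hat X^k$ changes $E_l$ by at most $\|E-\tilde G_0\|+2\|G_1\|$, and changes $p_l$ by at most $\frac32\sqrt{n_0}$. The gradient in $b$ and the subdifferential in $z$ shift by at most $\nu$ times the first amount. The gradients in $q$ and $u$ shift by at most $\rho$ and $1$ times the second. Summing squares over the layers gives
$$g(\hat X^k)^2\le C\big(\nu+\sqrt{\nu\Delta}+1/\nu\big)(V^{k-1}-V^{k+1}).$$
Summation over $k$ completes the proof. ∎

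### Proof of Theorem 6

Dividing $R$, $\rho$, $u$ and the step parameters by $\nu$ preserves the primal iterates, and changes $g_k$ by at most a constant factor. So let $\nu=1$. We prescribe a trajectory and then construct a risk that produces it.

Number the iterations from a large $k_0$. Write $\ell=\log k$ and $\delta a_k=a_{k+1}-a_k$. All implied constants are independent of $k_0$, and $\asymp$ means equality up to positive constant factors.

**The trajectory.** Put
$$e_k=1/\log k,\qquad\pi_k=e_k+(e_k-e_{k-1})/\rho,\qquad h_k=2e_k-e_{k-1},\qquad P_k=\delta\pi_k.$$
Then
$$\pi_k\sim h_k\sim\ell^{-1},\qquad P_k\sim-k^{-1}\ell^{-2},\qquad\delta h_k=O(k^{-1}\ell^{-2}),\qquad\delta P_k=O(k^{-2}\ell^{-2}).$$
Start from $w_{k_0}=\sqrt{k_0}/\log k_0$. Let $\tau_k$ be the first of $\underline\tau,2\underline\tau,\dots$ that is at least $\rho+w_k^2$, and define
$$m_k=h_k+\tau_kP_k,\qquad\eta_k=m_k/w_k,\qquad t_k=w_k\pi_k+\eta_k,$$
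$$w_{k+1}=w_k+\pi_{k+1}(\eta_k-w_kP_k)/\underline\theta.$$
Thus $w_k\,\delta w_k=\pi_{k+1}\big(h_k+(\tau_k-w_k^2)P_k\big)/\underline\theta$.

Suppose that $w_k\ge1$ and $\tau_k|P_k|\le h_k/2$. Then $\delta w_k>0$ and $a\ell^{-2}\le\delta(w_k^2)\le a'\ell^{-2}$, for fixed $a,a'>0$. The increments of $k/\log^2k$ lie in $[\frac12\ell^{-2},\ell^{-2}]$, so the bounds
$$\min(1,a)\,k\ell^{-2}\le w_k^2\le\max(1,2a')\,k\ell^{-2}$$
pass from $k$ to $k+1$. For large $k_0$, these bounds in turn imply $w_k\ge1$ and $\tau_k|P_k|=O(\ell^{-4})\le h_k/2$. By induction, for all $k\ge k_0$,
$$w_k^2\asymp k\ell^{-2},\qquad\delta w_k\asymp\ell^{-2}/w_k\asymp w_k/k,\qquad\tau_k|P_k|\asymp\ell^{-4},\qquad m_k\sim\ell^{-1}.\tag{21}$$

**The risk.** Since $\delta\tau_k\ge0$ and $P_{k+1}<0$,
$$\delta m_k\le\delta h_k+\tau_k\,\delta P_k=O(k^{-1}\ell^{-2}).$$
Thus $m_{k+1}/m_k\le1+O(1/(k\ell))<w_{k+1}/w_k$, so $\eta_k$ is positive and decreasing.

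By (21), $|\delta m_k|=O(\ell^{-4})$. Hence $|\delta\eta_k|$ and $w_k|P_k|$ are both $O(\ell^{-4}/w_k)$, and
$$\delta t_k=\pi_{k+1}\,\delta w_k+w_kP_k+\delta\eta_k\asymp\ell^{-3}/w_k.$$
It follows that $t_k$ increases to infinity, and that $\eta_k\,\delta t_k\asymp1/(k\ell^2)$ is summable.

Let $-\varphi'$ interpolate the points $(t_k,\eta_k)$ linearly, and be constant to the left of $t_{k_0}$. Then $\varphi$ is convex, continuously differentiable and bounded below.

**Verification.** Take any input $x$. We claim that the iterates are
$$W_1=0,\quad b_1=z_1=(-1,-1),\quad q_1=u_1=e_kv,\quad p_2=\pi_kv,\quad W_2=w_k,\quad b_2=0,\quad z_2=t_kv.$$
At this point $E_1=0$, $E_2=\eta_kv$ and $u_1+\rho d_1=h_kv$. So $\nabla_{p_2}L_\rho=-\tau_kP_kv\ne0$.

- By (7), backtracking selects $\tau_k$. It also selects $\underline\theta$, because $\pi_{k+1}^2\le\underline\theta$. Steps (1) and (2) then give $\pi_{k+1}v$ and $w_{k+1}$.
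- The variables $W_1$, $b_1$ and $b_2$ do not move.
- Each entry of $z_1$ minimizes $(t+1)^2+\frac12(q-\max(t,0))^2$ with $|q|\le1$. The unique minimizer is $-1$.
- Step (4) gives $z_2=t_{k+1}v$, since $t_{k+1}-w_{k+1}\pi_{k+1}=-\varphi'(t_{k+1})$.
- Step (5) gives $q_1=u_1=e_{k+1}v$, since $\rho\pi_{k+1}+e_k=(\rho+1)e_{k+1}$.

This proves the claim. By (21), $w_k\to\infty$ and $g_k\ge\tau_k|P_k|\asymp\log^{-4}k$. Renumbering from zero completes the proof. ∎
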